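\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\vp}{\varepsilon}
\newcommand{\cl}[1]{\mathcal{#1}}
\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{\mathbb E}\def\P{\mathbb P}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{On uniformly bounded subGaussian systems\\ as sums of i.i.d.\ sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every real, mean zero, uniformly bounded subGaussian system is, on an enlarged probability space, the sum of five uniformly bounded multiplicative systems. It follows that it is a constant multiple of a sum of twenty sequences, each of which is i.i.d.\ and uniform on $[-1,1]$. If the system is integer valued, its double is a sum of boundedly many Rademacher sequences. This replaces by a pointwise identity the domination theorems used by Bourgain--Lewko and by Pisier in the study of Sidon systems, and it is the bounded counterpart of the theorem of Hua, Song and Tudose on sums of Gaussian vectors. As an application we solve the analogue of Talagrand's convexity problem for the cube, and more generally for the powers of any symmetric, compactly supported probability measure on $\R^d$ having a convolution power that is not purely singular. We also obtain a characterization of Sidon sets of characters, and an upper estimate by Rademacher sums in quasi-Banach spaces.
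\end{abstract}

A recurring aim in the theory of thin sets is to explain why lacunary series behave like sums of independent random variables. Rudin \cite{Ru} proved that Sidon sets of characters are subGaussian, and Pisier \cite{Pi1} proved the converse. Bourgain and Lewko \cite{BoLe} then asked what survives without a group. They showed that a uniformly bounded subGaussian orthonormal system need not be Sidon, but that its 5-fold tensor power is. Pisier \cite{Pi3} reduced 5 to 2, which is optimal.

We say that a finite or infinite sequence $(\varphi_n)$ of real random variables on $(T,m)$ is \emph{$C$-subGaussian} if
$$\E\exp\sum y_n\varphi_n\le \exp\Big(C^2\sum y_n^2/2\Big)$$
for all finitely supported real $(y_n)$. This forces $\E\varphi_n=0$. For mean zero systems it is equivalent, up to a numerical factor in $C$, to the $\psi_2$ condition of \cite{BoLe,Pi3}. We write $(\varphi_n)\in\cl B(C)$ if moreover $\|\varphi_n\|_\infty\le C$ for all $n$. Orthonormality is not assumed.

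Both \cite{BoLe} and \cite{Pi3} compare such a system with an independent one. In \cite{BoLe}, a subsystem of proportional size is approximated in $L_1$ by bounded martingale differences. In \cite{Pi3}, Talagrand's majorizing measure theorem is used to express the whole system as the image of a Gaussian sequence under a bounded operator on $L_1$. By the Bednorz--Lata\l a theorem \cite{BLa}, the Gaussian sequence can be replaced by a Rademacher sequence (see \cite[Th.~9]{BoLe} and \cite[Rem.~8]{Pi4}). Up to a constant, the operator can even be taken to be a conditional expectation (see \cite{vH,LZ} and Lemma \ref{dom}). These domination theorems involve an average, and so they give information about convex functionals only.

Can the average be removed? For Gaussian variables, Song \cite{So} showed that this question is equivalent to Talagrand's convexity problem \cite{Ta2}. Hua, Song and Tudose \cite{HST} answered it: a small multiple of any subGaussian vector is a sum of three standard Gaussian vectors. Their summands are unbounded even when the vector is bounded, and truncating them leaves a remainder of the same nature as the original vector.

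We show that for the class $\cl B(C)$ the summands can be taken bounded. Recall that $(u_n)$ is \emph{multiplicative} if
$$\E\prod_{n\in I}u_n=0\quad\text{for every finite non-empty } I .$$
This is the property that makes Riesz products work. It holds for bounded martingale differences, and for the real parts of a quasi-independent set of characters. Our main result, Theorem \ref{main}, says that any system in $\cl B(C)$ is the sum of five multiplicative systems bounded by a numerical multiple of $C$. The converse is elementary, so this describes the class completely.

In \S\ref{s2} we deduce that the summands can be given a prescribed i.i.d.\ distribution. For instance, with $\kappa$ a numerical constant,
$$\varphi_n=\kappa C\,(U^1_n+\cdots+U^{20}_n),$$
where for each $j$ the sequence $(U^j_n)_n$ is i.i.d.\ and uniform on $[-1,1]$. The twenty sequences depend on one another. Integer valued systems are treated with Rademacher sequences.

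In \S\ref{s3} we turn to the convexity problem. We show that if $A\subset[-1,1]^N$ has measure close to 1, then a sum $A+\cdots+A$ with a number of terms independent of $N$ contains a convex set of measure close to 1. The same holds for the product measures described in the abstract, and there is a lattice version for $\{-1,1\}^N$. To our knowledge this was previously known only for Gaussian measure \cite{HST}. Necessary conditions for general product measures appear in \cite{EL}. Talagrand's discrete problem, treated in \cite{Li,OA}, concerns unions of sets rather than sums.

In \S\ref{s4} we return to Sidon sets and Sidon systems.

The proof relies on \cite{BLa}, and on an idea of \cite{HST} that reduces matters to Lipschitz images of a Gaussian vector. The new step is Proposition \ref{key}, which splits a bounded martingale with bounded covariance into four \emph{bounded} martingales, each with uncorrelated coordinates.

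\medskip
\noindent{\bf Convention.} All decompositions hold almost everywhere on $T\times[0,1]$, with $\varphi_n$ viewed as a function of the first variable. By the transfer theorem \cite[Th.~6.10]{Kal}, it suffices to construct the summands on any probability space so that their sum has the distribution of $(\varphi_n)$.

\section{Multiplicative systems}\label{s1}

\begin{thm}\label{main}
There is a numerical integer $\kappa$ such that any real system $(\varphi_n)\in\cl B(C)$ can be written as
$$\varphi_n=u^1_n+\cdots+u^5_n,$$
where each $(u^j_n)_n$ is multiplicative and $\|u^j_n\|_\infty\le\kappa C$ for all $j,n$.
\end{thm}

The proof is given at the end of this section.

\begin{rem}[The converse]\label{conv}
Let $(u_n)$ be multiplicative with $|u_n|\le M$. Since $e^{yu_n}\le\cosh(My)+M^{-1}u_n\sinh(My)$, we have $\E\exp\sum y_nu_n\le\prod\cosh(My_n)$, as in \cite{Az}. Thus $(u_n)\in\cl B(M)$. By convexity of the exponential, a sum of five such systems is in $\cl B(5M)$.
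\end{rem}

We start with some linear algebra. On $\R^8$ we denote the Euclidean scalar product by $a\cdot b$ and the first basis vector by $e$, and we set
$$[a,b]=\sum_{s=1}^4a_sb_s-\sum_{s=5}^8a_sb_s .$$
A subspace is \emph{isotropic} if $[a,b]=0$ for all $a,b$ in it. We call $w\in\R^4$ \emph{balanced} if at most two of its coordinates are $>0$ and at most two are $<0$.

\begin{lem}\label{alg}
There are isotropic subspaces $L_1,\dots,L_4\subset\R^8$, a constant $\Gamma\ge1$, and Borel maps $w\mapsto a^j(w)\in L_j$ defined for balanced $w$, such that
\begin{equation}\label{lin}
\sum_{j=1}^4a^j(w)=e,\qquad \sum_{j=1}^4w_j\,a^j(w)=0,\qquad \sum_{j=1}^4|a^j(w)|^2\le\Gamma^2 .
\end{equation}
\end{lem}

\begin{proof}
The real quadratic form $(x,y)\mapsto\Re(x_1y_2-x_2y_1)$ on $\C^2\times\C^2$ is a sum of four hyperbolic planes. So there is a real linear identification of $\R^8$ with $\C^2\times\C^2$ that takes $[a,a]$ to this form. Let $e$ correspond to $(f,f')$. Put $(\eta_1,\eta_2,\eta_3,\eta_4)=(0,1,-1,i)$ and
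$$L_j=\{(x,\eta_jx)\mid x\in\C^2\}.$$
The quadratic form vanishes on $L_j$, so $L_j$ is isotropic by polarization. We must find $x^1,\dots,x^4\in\C^2$, bounded independently of $w$, such that
$$\sum x^j=f,\qquad\sum\eta_jx^j=f',\qquad\sum w_jx^j=0,\qquad\sum w_j\eta_jx^j=0.$$
Let $\omega=\max_{j\ne l}|w_jw_l|$. If $\omega=0$, there are two indices at which $w$ vanishes. We solve the first two equations using these indices only, and set the other unknowns equal to 0.

Assume $\omega>0$. For each of the two coordinates of $\C^2$ we have a $4\times4$ system whose $j$-th column is $(1,\eta_j,w_j,w_j\eta_j)$. Let
$$p_1=w_1w_2+w_3w_4,\qquad p_2=w_1w_3+w_2w_4,\qquad p_3=w_1w_4+w_2w_3 .$$
Laplace expansion along the first two rows gives the determinant
$$\Delta=(1+i)p_1+(i-1)p_2-2ip_3=(1+i)(p_1-p_3)+(i-1)(p_2-p_3).$$
Hence $|\Delta|^2=2(p_1-p_3)^2+2(p_2-p_3)^2$, so that $|\Delta|\ge\max_{k,l}|p_k-p_l|$.

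Since $w$ is balanced, the indices split into a pair on which $w\ge0$ and a pair on which $w\le0$. So one of the $p_k$ is a sum of two non-negative terms, and each of the other two is a sum of two non-positive terms. Every product $w_jw_l$ with $j\neq l$ is one of these six terms. Therefore $|\Delta|\ge\omega$.

Now apply Cramer's rule. The right-hand side of the system vanishes in the last two rows. Expanding along these rows, each numerator is a linear combination, with fixed coefficients, of the products $w_jw_l$ with $j\ne l$. It is thus at most a numerical multiple of $\omega$. The resulting solution is bounded, and it is a Borel function of $w$.
\end{proof}

The next statement is the heart of the matter. Without the uniform bound two summands would suffice: one adds and subtracts a martingale with the complementary covariance, as in an observation of Eldan and Mikulincer recorded in \cite{So}. To keep the summands bounded, we make their increments tangent to the level sets of a convex function. This device is borrowed from Uchiyama's constructive proof of the Fefferman--Stein decomposition \cite{Uc}. Lemma \ref{alg} is what makes it compatible with the absence of correlations.

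\begin{pro}\label{key}
Let $W$ be a standard Brownian motion in $\R^N$, and let $(\Sigma_t)_{0\le t\le1}$ be progressively measurable $N\times N$ matrices of operator norm $\le1$. Let $V(t)=\int_0^t\Sigma\,dW$, and assume that $|V_n(t)|\le2$ for all $n\le N$ and $t\le1$. Then $V(1)$ is distributed as a sum of four multiplicative systems bounded by $6\Gamma$.
\end{pro}

\begin{proof}
Let $W^1=W$, and let $W^2,\dots,W^8$ be further Brownian motions in $\R^N$, independent of each other and of the original filtration. Define
$$Z^s(t)=\int_0^t\Sigma\,dW^s\quad(1\le s\le4),\qquad Z^s(t)=\int_0^t(I-\Sigma\Sigma^*)^{1/2}\,dW^s\quad(5\le s\le8).$$
For $n\le N$ let $Z_n=(Z^1_n,\dots,Z^8_n)$. This is an $\R^8$-valued martingale, and $e\cdot Z_n=V_n$. For $a,b\in\R^8$ and $n\ne k$, the brackets satisfy
\begin{equation}\label{br}
d\langle a\cdot Z_n,\,b\cdot Z_k\rangle=[a,b]\,(\Sigma\Sigma^*)_{nk}\,dt,\qquad d\langle a\cdot Z_n\rangle\le|a|^2dt,\qquad\sum_{s=1}^8\langle Z^s_n\rangle_1=4 .
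\end{equation}

Let $R=3\Gamma$ and $\phi(x)=(|x|-R)_+^2$. For $u=(u^1,\dots,u^4)\in\R^4$ set $\Phi(u)=\sum_j\phi(u^j)$. Let
$$\cl O=\Big\{u\in\R^4\ \Big|\ \Big|\sum u^j\Big|\le2,\ \max_j|u^j|\le2R\Big\}.$$
If $u\in\cl O$, three of its coordinates cannot exceed $R$, since otherwise $\sum u^j>3R-2R>2$. Likewise three of them cannot be less than $-R$. So $w(u)=(\phi'(u^j))_{j\le 4}$ is balanced. Put $b^j(u)=a^j(w(u))$ for $u\in\cl O$, and $b^j(u)=a^j(0)$ for $u\notin\cl O$.

Fix an integer $r\geq1$ and let $t_l=l/r$. For each $n$, define an $\R^4$-valued martingale $u_n$ by $u_n(0)=0$ and
$$u^j_n(t)=u^j_n(t_l)+b^j(u_n(t_l))\cdot(Z_n(t)-Z_n(t_l))\qquad(t_l\le t\le t_{l+1}).$$
By the first relation in \eqref{lin},
\begin{equation}\label{sum}
\sum_{j=1}^4u^j_n(t)=V_n(t).
\end{equation}

By \eqref{br} we have $\langle u^j_n\rangle_1\le\Gamma^2$. So all moments of $\sup_t|u^j_n(t)|$ are bounded independently of $r$. Moreover, $b^j$ takes its values in the isotropic subspace $L_j$, which is the same for all $n$. Hence $\langle u^j_n,u^j_k\rangle=0$ for $n\ne k$. By It\^o's formula and the moment bounds, $\prod_{n\in I}u^j_n$ is a martingale for each non-empty $I$. Thus
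\begin{equation}\label{mult}
\E\prod_{n\in I}u^j_n(1)=0 .
\end{equation}

It remains to bound the summands. Let $\delta_{n,l}=Z_n(t_{l+1})-Z_n(t_l)$. Since $\phi'$ is 2-Lipschitz,
$$\Phi(u+h)\le\Phi(u)+\sum_j\phi'(u^j)h^j+|h|^2 .$$
Take $u=u_n(t_l)$ and $h^j=b^j(u)\cdot\delta_{n,l}$. If $u\in\cl O$, the linear term vanishes by the second relation in \eqref{lin}, and we get
\begin{equation}\label{step}
\Phi(u_n(t_{l+1}))\le\Phi(u_n(t_l))+\Gamma^2|\delta_{n,l}|^2 .
\end{equation}
Let $E_r$ be the event that $\sum_l|\delta_{n,l}|^2\le9$ for all $n\le N$. By \eqref{br} these sums tend to 4 in probability as $r\to\infty$, so $\P(E_r)\to1$.

We claim that on $E_r$ we have $u_n(t_l)\in\cl O$ for all $n$ and $l$. This is clear for $l=0$. If it holds at all times before $t_l$, then \eqref{step} gives $\Phi(u_n(t_l))\le9\Gamma^2=R^2$. Hence $|u^j_n(t_l)|\le2R$ for all $j$. Together with \eqref{sum} and $|V_n|\le2$, this proves the claim.

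Finally, let $r\to\infty$ along a subsequence for which the law of $(u^j_n(1))_{j,n}$ converges. The limit is supported by $[-2R,2R]^{4N}$. It satisfies \eqref{mult} by uniform integrability, and by \eqref{sum} the sum of the four systems has the law of $V(1)$.
\end{proof}

For random vectors in $\R^N$, we write $X\preceq Y$ if $\E f(X)\le\E f(Y)$ for every convex $f:\R^N\to\R$. We denote by $\vp=(\vp_n)$ a Rademacher sequence, i.e.\ a sequence of independent symmetric signs.

The following lemma is known (compare \cite{LZ}). We derive it from the published theorems by the tensorization argument of Liu \cite{Liu} and van Handel \cite{vH}.

\begin{lem}\label{dom}
There is a numerical constant $\tau$ such that $X\preceq\tau\vp$ for any $X=(X_n)_{n\le N}\in\cl B(1)$.
\end{lem}

\begin{proof}
Let $S\subset\R^N$ be finite, let $b(S)=\E\max_{t\in S}t\cdot\vp$, and let $G$ be a standard Gaussian vector. By \cite[Th.~1.1]{BLa}, we have $S\subset S_1+S_2$ where $\sup_{t\in S_1}\|t\|_1$ and $\E\sup_{t\in S_2}t\cdot G$ are at most a numerical multiple of $b(S)$. By \cite{Ta1}, since $X$ is 1-subGaussian, $\E\sup_{t\in S_2}t\cdot X$ is at most a numerical multiple of $\E\sup_{t\in S_2}t\cdot G$. Since $\|X\|_\infty\le1$, we obtain for a numerical $\tau$
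\begin{equation}\label{hom}
\E\max_{t\in S}t\cdot X\le\tau\,b(S).
\end{equation}

By monotone convergence it suffices to treat a finite maximum $f(x)=\max_a(t_a\cdot x+c_a)$. Let $a(x)$ be the first index at which the maximum is attained, and let $c=\E c_{a(X)}$. Fix $\eta>0$. A sequence $(X^1,\dots,X^r)$ of independent copies of $X$ is again in $\cl B(1)$. We apply \eqref{hom} to it, with
$$S=\Big\{(t_{a_1},\dots,t_{a_r})\ \Big|\ \sum_{l\le r}c_{a_l}\ge r(c-\eta)\Big\}.$$
The right-hand side is at most $r(\E f(\tau\vp)-c+\eta)$. By the law of large numbers, $(t_{a(X^l)})_{l\le r}\in S$ with probability tending to 1. Since $X$ is bounded, the left-hand side is at least $r(\E f(X)-c)-o(r)$. Let $r\to\infty$ and then $\eta\to0$.
\end{proof}

The idea of choosing a coupling with log-concave conditional laws comes from \cite{HST}. An approximate version is enough for us.

\begin{lem}\label{cou}
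Let $Y$ be a standard Gaussian vector conditioned to lie in $[-1,1]^N$, and let $X\preceq Y$. Then $X$ is a limit in distribution of vectors $\E[Y\mid\theta]$, where $\theta$ takes finitely many values and each conditional law of $Y$ given $\theta$ has a log-concave density with respect to the standard Gaussian measure.
\end{lem}

\begin{proof}
Conditioning $X$ on finite $\sigma$-algebras, we may assume that it takes finitely many values $x_a$, with probabilities $p_a>0$. For a family $\ell=(\ell_a)$ of affine functions on $\R^N$, put
$$F(\ell)=\E\log\sum_ae^{\ell_a(Y)}-\sum_ap_a\ell_a(x_a).$$
Then $F(\ell)\ge\E\max_a\ell_a(Y)-\E\max_a\ell_a(X)\ge0$. A $C^1$ function that is bounded below on a Euclidean space has points where its gradient is arbitrarily small.

Let $h_a=e^{\ell_a}/\sum_be^{\ell_b}$. The components of the gradient of $F$ are
$$\E h_a(Y)-p_a\qquad\text{and}\qquad\E[h_a(Y)Y]-p_ax_a .$$
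Choose $\theta$ so that $\P(\theta=a\mid Y)=h_a(Y)$. As the gradient tends to 0, we have $\P(\theta=a)\to p_a$ and $\E[Y\mid\theta=a]\to x_a$. The conditional law of $Y$ has Gaussian density proportional to $h_a1_{[-1,1]^N}$, which is log-concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The laws of 5-tuples of multiplicative systems with a given bound form a weakly compact set. So it suffices to treat finite systems, and we may pass to limits in distribution.

We may assume $C=1$. Let $Y$ be as in Lemma \ref{cou}. Conditioning $Y$ on its signs shows that $\E|Y_1|\,\vp\preceq Y$. By Lemma \ref{dom}, $X=(\varphi_n/\tau')_{n\le N}$ satisfies $X\preceq Y$, where $\tau'=\tau/\E|Y_1|$. By Lemma \ref{cou}, it suffices to decompose
$$\E[Y\mid\theta]=Y-(Y-\E[Y\mid\theta]).$$
The first term is multiplicative and bounded by 1.

Fix a value of $\theta$. Caffarelli's theorem \cite{Ca} says that a probability measure with a log-concave density with respect to the standard Gaussian measure is the image of the latter under a 1-Lipschitz map. So the conditional law of $Y$ is that of $H(W(1))$, with $H:\R^N\to[-1,1]^N$ a 1-Lipschitz map. Let $(P_t)$ be the heat semigroup of $W$, and put
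$$V(t)=P_{1-t}H(W(t))-\E H(W(1)).$$
Then $|V_n(t)|\le2$. By It\^o's formula, $dV=\Sigma\,dW$, where $\Sigma_t$ is the Jacobian matrix of $P_{1-t}H$ at $W(t)$ and has norm $\le1$.

By Proposition \ref{key}, conditionally on $\theta$, the vector $Y-\E[Y\mid\theta]$ is a sum of four multiplicative systems bounded by $6\Gamma$. Averaging over $\theta$, these systems are also multiplicative unconditionally. The theorem follows with any integer $\kappa\ge6\Gamma\tau'$.
\end{proof}

\section{Sums of i.i.d.\ sequences}\label{s2}

\begin{thm}\label{iid}
Let $(\varphi_n)\in\cl B(C)$ be a real system.
\begin{itemize}
\item[\rm(i)] We have $\varphi_n=\kappa C(U^1_n+\cdots+U^{20}_n)$, where each $(U^j_n)_n$ is i.i.d.\ and uniform on $[-1,1]$.
\item[\rm(ii)] If the $\varphi_n$ are integer valued and $C$ is an integer, then $2\varphi_n=\vp^1_n+\cdots+\vp^q_n$, where $q=10\kappa C$ and each $(\vp^j_n)_n$ is a Rademacher sequence.
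\end{itemize}
\end{thm}

\begin{proof}
We use two simple facts. First, suppose that $(u_n)$ is multiplicative and that, conditionally on a $\sigma$-algebra for which it is measurable, the $J_n$ are independent with means $u_n$. Then $(J_n)$ is multiplicative. Second, a multiplicative system with values in $\{-1,1\}$ is a Rademacher sequence, because all its non-trivial Walsh coefficients vanish. Below, each auxiliary variable is chosen independently of everything introduced before it.

Let $(J_n)$ be multiplicative with values in $\{-1,0,1\}$. Put $\vp_n=\vp'_n=J_n$ if $J_n\ne0$. If $J_n=0$, let $\vp_n=-\vp'_n$ be a new random sign. By the two facts, $\vp$ and $\vp'$ are Rademacher sequences, and
\begin{equation}\label{ter}
2J_n=\vp_n+\vp'_n .
\end{equation}
Let the $\rho_n$ be independent and uniform on $[0,1]$. Put $\rho'_n=1-\rho_n$ if $J_n\ne0$, and $\rho'_n=\rho_n$ otherwise. Then $J_n=\vp_n\rho_n+\vp'_n\rho'_n$. Each of $\rho,\rho'$ is i.i.d.\ uniform and independent of $(\vp,\vp')$. So $J$ is a sum of two i.i.d.\ sequences uniform on $[-1,1]$.

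(i) Let $(u_n)$ be multiplicative with $|u_n|\le1$. Let the $s_n$ be uniform on $[0,1)$ and the $\beta_n$ uniform on $\{0,1\}$, all independent. Write $s_n+u_n=J_n+s'_n$ with $J_n\in\Z$ and $s'_n\in[0,1)$. Given $u$, the $J_n$ are independent, take values in $\{-1,0,1\}$ and have means $u_n$, while the $s'_n$ are independent and uniform. We have
$$u_n=J_n+(s'_n-\beta_n)+(\beta_n-s_n).$$
So $u$ is a sum of four i.i.d.\ sequences uniform on $[-1,1]$. Apply this to the five systems $u^j/(\kappa C)$ of Theorem \ref{main}.

(ii) Dividing each $u^j$ into $\kappa C$ equal parts, we write $\varphi_n=\sum_{l\le5\kappa C}v^l_n$ with $v^l$ multiplicative and bounded by 1. Let $S^l_n=v^1_n+\cdots+v^l_n$ and $S^0_n=0$. With $s_n$ as above, put
$$J^l_n=\lfloor S^l_n+s_n\rfloor-\lfloor S^{l-1}_n+s_n\rfloor .$$
For each $l$, given the $v$'s, the $J^l_n$ are independent, take values in $\{-1,0,1\}$ and have means $v^l_n$. Since $\varphi_n$ is an integer, $\sum_lJ^l_n=\varphi_n$. We conclude by \eqref{ter}.
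\end{proof}

The uniform distribution can be replaced by many others. We call a probability measure $\mu$ on $\R^d$ \emph{admissible} if it is symmetric, has compact support, and has a convolution power that is not purely singular with respect to Lebesgue measure. Examples are the uniform measures on symmetric convex bodies and on the unit circle of $\C=\R^2$. A sequence of $\R^d$-valued variables is said to be in $\cl B(C)$ if the family of all its real coordinates is.

\begin{thm}\label{gen}
Let $\mu$ be admissible and $C>0$. There is an integer $q=q(\mu,C)$ such that any $\R^d$-valued sequence in $\cl B(C)$ is a sum of $q$ sequences, each of which is i.i.d.\ with law $\mu$.
\end{thm}

\begin{proof}
For some $k$, the measure $\mu^{*k}$ dominates $f\,dx$ for a bounded integrable $f\ge0$ with $\int f>0$. By symmetry it also dominates $\check f\,dx$, where $\check f(x)=f(-x)$. So $\nu=\mu^{*2k}$ dominates $(f*\check f)\,dx$, and $f*\check f$ is continuous and positive at 0.

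Hence there are integers $r,h\ge1$ such that, with $\delta=\kappa C/r$ and $\lambda$ the uniform law on $[-\delta,\delta]^d$,
$$\nu=\frac1{2h+1}\,\lambda+\frac{2h}{2h+1}\,\nu'$$
for some symmetric probability measure $\nu'$.

Let $\xi$ have law $\lambda$. Adjoin to it $h$ pairs $(\zeta,-\zeta)$, with $\zeta$ of law $\nu'$, and permute the $2h+1$ variables at random. Their sum is $\xi$, and each has law $\nu$. Each of them can in turn be written as a sum of $2k$ variables of law $\mu$.

By Theorem \ref{iid}(i), our sequence is a sum of $20r$ sequences that are i.i.d.\ with law $\lambda$. We apply the preceding construction to each of these, independently for each index $n$. This gives $q=40rk(2h+1)$.
\end{proof}

\begin{rem}[The Gaussian case]
Theorem \ref{iid} contains the Gaussian decomposition of \cite{HST}, with 20 summands in place of 3. Let $X\in\R^N$ be 1-subGaussian and bounded. For large $r$, the vector obtained by repeating each $X_n/\sqrt r$ exactly $r$ times is in $\cl B(1)$. Decompose it by Theorem \ref{iid}(i), add the $r$ coordinates attached to each $n$, and divide by $\sqrt r$. By the central limit theorem and tightness, $X=3^{-1/2}\kappa\,(G^1+\cdots+G^{20})$ with each $G^j$ standard Gaussian. Unbounded $X$ are reached by conditioning on finite $\sigma$-algebras.
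\end{rem}

\section{Creating convexity}\label{s3}

For a set $A$ in a vector space, let $A^{(q)}=\{a_1+\cdots+a_q\mid a_1,\dots,a_q\in A\}$.

\begin{thm}\label{cvx}
\begin{itemize}
\item[\rm(i)] Let $\mu$ be an admissible measure on $\R^d$. There is an integer $q$, depending only on $\mu$, with the following property. For any $N$, any $\eta>0$ and any Borel set $A\subset(\R^d)^N$ with $\mu^{\otimes N}(A)>1-\eta$, the set $A^{(q)}$ contains a compact convex set $Q$ with $\mu^{\otimes N}(Q)\ge1-q\eta$.
\item[\rm(ii)] There is a numerical integer $q$ with the following property. For any $N$, any $A\subset\{-1,1\}^N$ with $\P(\vp\in A)>1-\eta$ and any integer $r\ge1$, there is a convex set $Q\subset[-1,1]^N$ such that
$$\P(\vp\in Q)\ge1-qr\eta\qquad\text{and}\qquad2\,(rQ\cap\Z^N)\subset A^{(qr)} .$$
\end{itemize}
\end{thm}

As in the Gaussian case \cite{So}, one passes from sums to convex sets by duality.

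\begin{lem}\label{dual}
Let $Y$ be a bounded random vector in a Euclidean space, let $D$ be the convex hull of the support of its law, and let $B\subset D$ be compact. Assume that $\sup_{X\preceq Y}\P(X\in B)<\beta$. Then there is a compact convex set $Q\subset D\setminus B$ with $\P(Y\in Q)\ge1-\beta$.
\end{lem}

\begin{proof}
For a probability measure $\pi$ on $D$ and a finite convex function $f$, let
$$\Psi(\pi,f)=\pi(B)-\int f\,d\pi+\E f(Y).$$
This is affine in each variable, and upper semicontinuous in $\pi$, which ranges over a weakly compact convex set. The infimum over $f$ equals $\pi(B)$ if $\pi$ is the law of some $X\preceq Y$, and equals $-\infty$ otherwise.

By the minimax theorem there is a convex $f$ with $\sup_D(1_B-f)+\E f(Y)<\beta$. After adding a constant to $f$, we have $f\ge1_B$ on $D$ and $\E f(Y)<\beta$. Choose $c$ with $\E f(Y)/\beta<c<1$, and let $Q=\{x\in D\mid f(x)\le c\}$. The conclusion follows from Markov's inequality.
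\end{proof}

\begin{proof}[Proof of Theorem \ref{cvx}]
(i) Let $\mu$ be supported in the Euclidean ball of radius $C$, and let $q=q(\mu,C)$. We may assume that $q\eta<1$ and, by inner regularity, that $A$ is compact. Let $Y$ have law $\mu^{\otimes N}$. By Hoeffding's lemma $Y\in\cl B(C)$, and hence every $X\preceq Y$ is in $\cl B(C)$. By Theorem \ref{gen} such an $X$ is a sum of $q$ copies of $Y$, so
$$\P(X\notin A^{(q)})\le q\,\P(Y\notin A)<q\eta .$$
Apply Lemma \ref{dual} to $B_l=\{x\in D\mid{\rm dist}(x,A^{(q)})\ge1/l\}$. We obtain compact convex sets $Q_l\subset D$, of measure at least $1-q\eta$, lying within distance $1/l$ of $A^{(q)}$. A subsequence converges in the Hausdorff metric to a convex set $Q\subset A^{(q)}$. The measure is upper semicontinuous for this convergence, so $\mu^{\otimes N}(Q)\ge1-q\eta$.

(ii) Let $q=20\kappa$, and let $B$ be the finite set of $x\in[-1,1]^N$ such that $rx\in\Z^N$ and $2rx\notin A^{(qr)}$. Given $X\preceq\vp$, put $X'_n=\lfloor rX_n+s_n\rfloor$, with the $s_n$ independent, uniform on $[0,1)$ and independent of $X$. Then $X'$ is integer valued, and Hoeffding's lemma applied conditionally on $X$ shows that $X'\in\cl B(2r)$.

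By Theorem \ref{iid}(ii), $2X'$ is a sum of $qr$ copies of $\vp$. Since $X'=rX$ on the event $\{X\in B\}$, we get
$$\P(X\in B)\le qr\,\P(\vp\notin A)<qr\eta .$$
Lemma \ref{dual} now gives $Q$.
\end{proof}

\section{Sidon sets and Sidon systems}\label{s4}

A \emph{Steinhaus sequence} is an i.i.d.\ sequence uniformly distributed on the unit circle.

\begin{cor}\label{sid}
There is a numerical integer $q$ such that a sequence $(\gamma_n)$ of distinct non-trivial characters of a compact Abelian group is a Sidon set iff for some $C$
$$\gamma_n=C\,(z^1_n+\cdots+z^q_n),$$
where each $(z^j_n)_n$ is a Steinhaus sequence. One can take for $C$ a numerical multiple of the Sidon constant.
\end{cor}

\begin{proof}
If the Sidon constant is $\alpha$, Rudin's inequality \cite{Ru} gives $\|\sum y_n\gamma_n\|_p\le\alpha\sqrt p\,\|y\|_2$ for $p\ge2$. Since the $\gamma_n$ have mean zero, $(\gamma_n/c\alpha)\in\cl B(1)$ for a numerical $c$, and Theorem \ref{gen} applies. Conversely, such a representation shows that $(\gamma_n)$ is subGaussian, and hence Sidon by \cite{Pi1}.
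\end{proof}

A pointwise identity lets us compare functionals that are subadditive but not convex. Recall that a $p$-norm, where $0<p\le1$, is a quasi-norm whose $p$-th power is subadditive. Every quasi-norm is equivalent to a $p$-norm for some $p$.

\begin{cor}\label{qb}
Let $(\varphi_n)_{n\le N}\in\cl B(C)$ be real, and let $U$ be uniform on $[-1,1]^N$. For any Borel function $F:\R^N\to[0,\infty)$ with $F(x+y)\le F(x)+F(y)$, and any $t>0$,
$$m\{F(\varphi/\kappa C)>20\,t\}\le20\,\P\{F(U)>t\}.$$
Moreover, for any $x_1,\dots,x_N$ in a $p$-normed space,
$$\int\Big\|\sum\varphi_nx_n\Big\|^pdm\le\frac{20\,(\kappa C)^p}{2^p-1}\ \E\Big\|\sum\vp_nx_n\Big\|^p .$$
\end{cor}

\begin{proof}
Theorem \ref{iid}(i) gives $F(\varphi/\kappa C)\le\sum_{j\le20}F(U^j)$, which implies the first assertion. For the second, integrate this inequality with $F(y)=\|\sum y_nx_n\|^p$. Then write $U=\sum_{l\ge1}2^{-l}\vp^l$, with the $\vp^l$ Rademacher sequences, and use subadditivity again.
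\end{proof}

For $p=1$ the last inequality is \cite[Th.~9]{BoLe}. Applied to real and imaginary parts, it shows that the upper half of Pisier's equivalence \cite{Pi2} between Sidon and Rademacher series holds in every quasi-Banach space. By Kalton's theorem \cite{Ka}, the two-sided equivalence holds in all such spaces only for $I_0$-sets.

\begin{rem}[Riesz products]
Theorem \ref{main} accounts for the $\otimes^2$-Sidon property of \cite{Pi3} by ordinary Riesz products. Let $(\varphi_n)_{n\le N}\in\cl B(C)$ be real and orthonormal. Put $M=\kappa C$ and $v^j_n=u^j_n/M$. Given real $a_n$ with signs $\sigma_n$, and $0<\delta<1$, let
$$\cl R=\sum_{j,l=1}^5\ \prod_{n\le N}(1+\delta\sigma_n\,v^j_n\otimes v^l_n).$$
Then $\cl R\ge0$ and $\int\cl R=25$. For each $j$, the products $\prod_{n\in I}v^j_n$ are conditional expectations of Walsh functions, so they satisfy Bessel's inequality.

Now expand $\langle\cl R,\varphi_k\otimes\varphi_k\rangle$ in powers of $\delta$. The constant term vanishes, the linear term is $\delta\sigma_kM^{-2}$, and the remaining terms contribute at most $25\delta^2$ in absolute value. Taking $\delta=1/(50M^2)$ gives
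$$\sum|a_n|\le2500\,M^4\,\Big\|\sum a_n\,\varphi_n\otimes\varphi_n\Big\|_\infty .$$
\end{rem}

\begin{rem}[Random matrices]
Haar measure on the unitary group $U(d)\subset M_d$ is admissible. Indeed, every contraction is an average of two unitaries, so by Sard's theorem the map $(u,u')\mapsto u+u'$ has a regular point. Thus Theorem \ref{gen} expresses the bounded subGaussian matricial systems of \cite[\S3]{Pi3}, when they have mean zero and a fixed size $d$, as sums of sequences of independent Haar unitaries. The number of summands obtained depends on $d$, and we do not know whether this dependence can be removed. Nor do we know the least number of summands in Theorems \ref{main} and \ref{iid}.
\end{rem}

\end{document}
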